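# Preactivation Bounds Create Spurious Local Minima at Linear Rank in Nonconvex Neural Network Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiu and Zhang certify ReLU networks by locally optimizing a rank-$r$ factorization of a semidefinite relaxation, and they obtain their best results after adding preactivation bounds. General theory suggests that $r=O(\sqrt n)$ should suffice for a network with $n$ neurons. In this paper, we show that the bounds invalidate this prediction, even when the network is perturbed. For both $\ell_2$ and $\ell_\infty$ attacks, we construct an open set of networks with two hidden layers on which the bounded formulation, with exact first-layer bounds, has a spurious local minimum at every rank from $2$ to $n/2-1$. With three hidden layers and exact bounds on the first two, a rank-lifting method admits a strictly descending run that is trapped at every rank up to $\Omega(n/\log n)$. Without the bounds, we prove that rank $O(\ell\sqrt n)$ excludes all spurious local minima for almost every $\ell$-layer network, with no constraint qualification assumed. The dependence on $n$ is optimal, already for $\ell_2$ attacks on two hidden layers.

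## 1 Introduction

The semidefinite programming (SDP) relaxation of Raghunathan et al. (2018) gives strong robustness certificates, but it needs about $n^2$ variables for a network with $n$ neurons. Chiu and Zhang (2023) reduce this to about $nr$ with a rank-$r$ Burer–Monteiro factorization. They solve the factored problem locally, and raise $r$ until a dual certificate confirms that the SDP has been solved. Their basic verifier is called BM. Their stronger verifier, BM-Full, also constrains every neuron by precomputed preactivation bounds.

The savings depend on how large $r$ must be. Chiu and Zhang observe $r\le10$ in experiments. For a rigorous guarantee on the basic formulation, they point to the $O(\sqrt n)$ bound of Boumal et al. (2020). That theorem requires a generic cost matrix, and a neural network never supplies one. It is natural to hope that generic *weights* would serve instead. One would also expect BM and BM-Full to behave alike, since both have $\Theta(n)$ constraints.

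**Contributions.** We show that generic weights suffice for BM at any fixed depth, and that they fail for BM-Full by the largest possible order. For $\ell_2$ attacks and the worst architecture with two hidden layers, the rank that excludes spurious local minima for almost every network is as follows.

| Formulation | Necessary | Sufficient |
|---|---|---|
| BM | $r>\sqrt{2n}-2$ (Theorem 4.2) | $r\ge10\sqrt n+3$ (Theorem 4.1) |
| BM-Full | $r\ge n/2$ (Theorem 3.1) | $r=n+1$ (the convex SDP) |

The lower bounds hold for infinitely many $n$. The BM-Full example assumes exact first-layer bounds, and it tolerates perturbations of order $n^{-4}$ in every weight and bias. Its local minima have a positive margin although the network has an adversarial example. We also show that raising the rank one step at a time need not help. With three hidden layers, a descending run can meet a new spurious local minimum at each of $\Omega(n/\log n)$ ranks (Theorem 3.5).

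**Related work.** An SDP with $M$ constraints that attains its optimum has a solution of rank at most $\sqrt{2M}$ (Barvinok, 1995; Pataki, 1998). Above this rank, the factorization of Burer and Monteiro (2003) has no spurious second-order critical points for a generic cost (Boumal et al., 2020). Cifuentes (2021) extends this to inequalities and to fully generic constraint matrices. Waldspurger and Waters (2020) show that the threshold is essentially tight. None of these results covers the structured data produced by a network. Our upper bound adapts the dimension counting of these works to that setting.

The closest work is that of O'Carroll et al. (2022), who construct Max-Cut instances with spurious local minima at rank $n/2$. We borrow their idea of blocking a barely profitable direction with vectors that fill the whole space. Their instances necessarily have measure zero among weighted Max-Cut instances, whereas ours form an open set of verification instances. We know of no earlier example at linear rank that survives perturbation of all the parameters of its application.

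We also use the spherical geometry of the relaxed ReLU described by Zhang (2020). Other difficulties in SDP verification include the loss of strict feasibility (Ueda et al., 2025) and nonunique multipliers in tighter relaxations (Zhang et al., 2026). Approximate optimality at low rank is studied for other SDPs by Mei et al. (2017) and Liu et al. (2027). Our results concern exact optimality.

## 2 Background

**Notations.** We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathbf e_i$ is a standard basis vector. A network has layers $\mathcal N_1,\dots,\mathcal N_\ell$ with $n$ neurons in total, where $\mathcal N_1$ is the input. We collect the weights into an $n\times n$ matrix $W$, whose entry $W_{ij}$ vanishes unless $j$ lies in the layer before $i$. The block leaving the input is $W_1$.

Each hidden neuron computes $x_i=(b_i+\sum_jW_{ij}x_j)_+$, and the classification margin is $f(x)=b_{\rm out}+\sum_{i\in\mathcal N_\ell}w_ix_i$. Let $\phi$ be the minimum of $f$ over the $\ell_2$ or $\ell_\infty$ ball of radius $\rho$ about $\hat x$.

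The rank-$r$ relaxation gives each neuron a scalar $u_i$ and a vector $v_i\in\mathbb R^d$, where $d=r-1$. The $v_i$ are the rows of a matrix $V$. Define the relaxed preactivations
$$\alpha_i=b_i+\sum_jW_{ij}u_j,\qquad \beta_i=\sum_jW_{ij}v_j .$$
Problem **(BM-$r$)** minimizes $F=b_{\rm out}+\sum_{i\in\mathcal N_\ell}w_iu_i$ subject to
$$\sum_{i\in\mathcal N_1}\big[(u_i-\hat x_i)^2+\|v_i\|^2\big]\le\rho^2, \tag{In}$$
$$u_i\ge(\alpha_i)_+,\qquad u_i(u_i-\alpha_i)=\langle v_i,\beta_i-v_i\rangle\qquad\text{for hidden }i. \tag{Re}$$
For $\ell_\infty$ attacks, the sum in (In) becomes a maximum.

Let $L_i$ and $H_i$ be the positive parts of valid lower and upper bounds on the true preactivation of neuron $i$. The bounds are *exact* if they are its true extremes over the ball. Problem **(Full-$r$)** adds
$$\|v_i\|^2\le(u_i-L_i)(H_i-u_i)\qquad\text{for hidden }i. \tag{Bd}$$

These are the formulations in Appendix A of Chiu and Zhang (2023). We omit their trace bound, which is redundant when large. We also omit their pixel constraints, which an affine change of input makes redundant in our examples.

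All constraints are affine in $(u,\,uu^T+VV^T)$. Hence two feasible points $(u,V)$ and $(u',V')$ have a feasible *mixture*, with more columns, for each $\tau\in[0,1]$:
$$\Big((1-\tau)u+\tau u',\ \ \big[\sqrt{1-\tau}\,V,\ \sqrt\tau\,V',\ \sqrt{\tau(1-\tau)}\,(u'-u)\big]\Big). \tag{1}$$

At $r=n+1$, each formulation parametrizes a convex SDP, whose value we denote by $\phi_{\rm sdp}\le\phi$. A local minimum is **spurious** if its value exceeds the corresponding $\phi_{\rm sdp}$. No choice of multipliers gives a zero duality gap at such a point. There are none at $r=n+1$, by convexity and the continuity of the matrix square root.

We will use three consequences of (Re):

- Its left side is nonnegative, so $\langle v_i,\beta_i\rangle\ge\|v_i\|^2\ge0$.
- If $\beta_i=0$, then $v_i=0$ and $u_i=(\alpha_i)_+$.
- With $a_i=(\alpha_i,\beta_i)$, the point $(u_i,v_i)$ lies on the sphere with center $a_i/2$ and radius $\|a_i\|/2$.

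## 3 Spurious local minima via preactivation bounds

Our main result assumes only that the bounds are valid, and that they are exact on the first hidden layer. The linear programming (LP) bounds used by BM-Full have both properties.

**Theorem 3.1 (Failure at linear rank).** *There is an absolute constant $c>0$ with the following property. Fix either attack norm, $\hat x=0$ and $\rho=1$. Let $m\ge2$, $n=2m+2$ and $\gamma=1/(4m^2)$. There is a reference network with layer sizes $(m,m,2)$ such that every network with invertible $W_1$, and with all weights and biases within $cn^{-4}$ of the reference, satisfies the following. For any valid bounds that are exact on the first hidden layer:*

1. *The convex relaxation is nearly tight: $-1.01\gamma\le\phi_{\rm sdp}\le\phi\le-0.99\gamma$.*
2. *For every $2\le r\le n/2-1$, problem (Full-$r$) has a local minimum of value at least $0.99\gamma$, at which every $\alpha_i$ is nonzero.*
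3. *For $\ell_\infty$ attacks and entrywise positive $W_1$, the convex relaxation has a rank-one solution, so $\phi_{\rm sdp}=\phi$.*

To see the mechanism, consider a layer of inactive neurons, at $u_i=0$ and $v_i=0$. Constraint (Bd) allows $v_i$ to move only if $u_i$ rises, and the objective charges for that rise. We design the next layer to repay the charge only when the $v_i$ are almost equal. However, (Re) confines each $v_i$ to the half-space $\langle v_i,\beta_i\rangle\ge0$. If the $\beta_i$ surround the origin, the $v_i$ cannot align. The objective exerts no force on the $\beta_i$, because the layer is inactive. This remains true after a perturbation.

Define the *spread* of nonzero vectors $\beta_1,\dots,\beta_m\in\mathbb R^d$ as
$$\varepsilon=\min_{\|\psi\|=1}\ \frac1m\sum_{i=1}^m\Big\langle\psi,\frac{\beta_i}{\|\beta_i\|}\Big\rangle_-^2 .$$
It depends continuously on the vectors.

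**Lemma 3.2 (Blocked alignment).** *If $\langle v_i,\beta_i\rangle\ge0$ for all $i$, then the mean $\bar v$ satisfies*
$$(1+\varepsilon)\|\bar v\|^2\le\frac1m\sum_i\|v_i\|^2.$$
*For each $1\le d<m$, there are unit vectors $q^{(d)}_1,\dots,q^{(d)}_m\in\mathbb R^d$ with spread at least $1/m^2$.*

Both constructions in this section end in the same two hidden layers. The first consists of $K$ groups of $m$ neurons, called *switches*. Write $h$ for their outputs and $\bar h_k$ for the mean over group $k$. Set $\delta=1/m^2$ and $\delta_k=2^{k-K}\delta$. The last hidden layer has $K+1$ neurons, and the reference margin is
$$g(h)=\frac\delta4-1+\Big(1+\sum_{k=1}^K\bar h_k\Big)_+-\sum_{k=1}^K(2+\delta_k)\Big(\bar h_k-\frac12\Big)_+ . \tag{2}$$
For $\sigma\in\{0,1\}^K$, define $h^\sigma_i=\sigma_kH_i$ for each switch $i$ in group $k$.

**Lemma 3.3 (Stable traps).** *There is an absolute constant $c_0>0$ such that the following holds for $\eta\le c_0\delta_1/(K^2m)$. Suppose every switch has $L_i=0$ and $|H_i-1|\le\eta$. Let the margin be a function $\tilde g(h)$ obtained by changing each weight and bias of (2), including the zero weights, by at most $\eta$. Then, at every rank:*

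*(a) For all $\sigma$, the value $\tilde g(h^\sigma)$ is within $\delta_1/1000$ of $\ \delta/4-\frac12\sum_k\delta_k\sigma_k$.*

*(b) Every feasible point of (Full-$r$) has $F\ge\tilde g(h^{\mathbf 1})$.*

*(c) Suppose a feasible point has $(u_i,v_i)=(h^\sigma_i,0)$ at every switch, and the $\beta_i$ of each group have spread at least $\delta$. Then it is a local minimum, with value $\tilde g(h^\sigma)$.*

Theorem 3.1 takes $K=1$ and connects the switches directly to the input. For $\ell_\infty$ attacks, the spread condition is typical.

**Proposition 3.4 (Random traps).** *Take an $\ell_\infty$ instance from Theorem 3.1 and $1\le d\le m/3$. Let $u$ be the forward pass at $\hat x$. Let $V$ vanish on the hidden layers, and let its input block be a standard Gaussian matrix scaled by any positive factor that satisfies (In). With probability $1-e^{-\Omega(m)}$, the point $(u,V)$ is a spurious local minimum of (Full-$r$).*

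One extra column escapes these traps: mix with the optimal attack using (1). This suggests that rank lifting might always finish quickly. Our next result shows that descent and local optimality alone cannot guarantee this.

**Theorem 3.5 (Long staircase).** *Let $K\ge2$, $m=2^K$ and $n=5Km+K+3$, so that $m\ge n/(6\log_2n)$. There is a nonempty open set of $n$-neuron networks, with input $x\in[-1,1]$ and three hidden layers, for which the following holds. For any valid bounds that are exact on the first two hidden layers:*

1. *The convex relaxation has a rank-one solution.*
2. *Problem (Full-$r$) has a spurious local minimum $U_r$ for each $2\le r\le m$.*
3. *For $2\le r<m$, a continuous feasible path at rank $r+1$ leads from $U_r$, padded with a zero column, to $U_{r+1}$. The objective strictly decreases along this path.*

The first hidden layer of these networks is always active, so LP bounds are exact on the first two. The theorem establishes that a bad run exists. It does not assert that a particular solver, or a particular choice of escape direction, follows that run.

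## 4 Rank threshold without preactivation bounds

We now show that (Bd) is responsible for the failure at linear rank.

**Theorem 4.1 (Generic weights suffice).** *Fix an architecture. For all $W$ outside a set of Lebesgue measure zero, (BM-$r$) has no spurious local minimum when*
$$r\ge(2\ell+4)\sqrt n+3 .$$
*This holds simultaneously for all biases, output weights, centers and radii, and for both attack norms.*

The escape theorem of Chiu and Zhang assumes their condition NPCQ, which requires $\alpha_i\ne0$ and $\beta_i\ne0$ at every hidden neuron. Our traps have $\beta_i=0$ in the last hidden layer, so they lie outside that hypothesis. Theorem 4.1 makes no such assumption, so the comparison between the two formulations covers the same class of points.

The order $\sqrt n$ is necessary, even for a network that is affine on the entire attack ball.

**Theorem 4.2 (Rank-one trap).** *Let $p\ge2$ be even and $n=p(p+3)/2+3$, so that $p\ge\sqrt{2n}-2$. There is a nonempty open set of $n$-neuron networks with two hidden layers such that no preactivation vanishes on the unit $\ell_2$ ball, yet the optimal attack, with $V=0$, is a strict spurious local minimum of (BM-$r$) for every $r\le p$.*

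*Conversely, no network has a spurious local minimum of (BM-$r$) with $V=0$ when $r\ge\sqrt{2n}+2$.*

Thus avoiding the corner of the ReLU does not ensure that one extra column gives an escape. In the worst case, the number of columns needed at a rank-one point is $\sqrt{2n}+O(1)$.

## 5 Conclusion

Preactivation bounds add only $O(n)$ valid inequalities. For generic networks with two hidden layers, they nevertheless raise the rank needed to exclude spurious local minima from $\Theta(\sqrt n)$ to $\Theta(n)$. Any such guarantee for BM-Full therefore needs $\Omega(n^2)$ variables, as the convex SDP does. Our examples are constructed, and the gap in Theorem 3.1 is of order $n^{-2}$, so they are compatible with good performance on trained models. We leave open whether the factor $\ell$ in Theorem 4.1 and the logarithm in Theorem 3.5 are necessary.

## A Proof of the Results with Preactivation Bounds

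### A.1 Proof of Lemma 3.2: blocked alignment

Let $\hat\beta_i=\beta_i/\|\beta_i\|$. Then $\|v_i-\bar v\|\ge\langle v_i-\bar v,\hat\beta_i\rangle\ge-\langle\bar v,\hat\beta_i\rangle$. Hence
$$\frac1m\sum_i\|v_i\|^2=\|\bar v\|^2+\frac1m\sum_i\|v_i-\bar v\|^2\ge(1+\varepsilon)\|\bar v\|^2 .$$

For the second claim, take the $d+1$ vertices of a regular simplex inscribed in the unit sphere, and add arbitrary unit vectors. The inner products $s_j$ of these vertices with a unit vector satisfy $\sum s_j=0$ and $\sum s_j^2=(d+1)/d$. At most $d$ of them are negative, so
$$\sum(s_j)_+^2\le\Big(\sum(s_j)_+\Big)^2=\Big(\sum(s_j)_-\Big)^2\le d\sum(s_j)_-^2 .$$
Thus $\sum(s_j)_-^2\ge1/d$, and the spread is at least $1/(md)\ge 1/m^2$. ∎

### A.2 Proof of Lemma 3.3: stable traps

Put $N=Km$. All implied constants in this proof are absolute. Index the last hidden layer by $k=0,\dots,K$, in the order of (2). Its preactivations at $h^\sigma$ satisfy $\alpha_0^\sigma>0$ and
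$$\alpha_k^\sigma=\sigma_k-\tfrac12+O(N\eta)\qquad(k\ge1).$$
Evaluating (2) gives the value in (a) with error $O(KN\eta)$. This proves (a) for small $c_0$.

Now fix $\sigma$ and any feasible point. For each switch, let
$$\Delta_i=|u_i-h_i^\sigma|,\qquad \mathbf d_i=(u_i-h_i^\sigma,\ v_i).$$
Constraint (Bd) gives $0\le u_i\le H_i$ and $\|v_i\|^2\le\Delta_i(H_i-\Delta_i)$. Therefore
$$\|\mathbf d_i\|^2\le(1+\eta)\Delta_i . \tag{3}$$
Bars denote group means, and $\Delta=\sum_k\bar\Delta_k$.

For $k\ge1$, set $p_k=(\alpha_k-\alpha_k^\sigma,\beta_k)=\sum_iW_{ki}\mathbf d_i$. The sphere description of (Re) gives $u_k\le(\alpha_k+\|a_k\|)/2$. Also,
$$\|a_k\|\le\frac{\|a_k\|^2+(\alpha_k^\sigma)^2}{2|\alpha_k^\sigma|}=\operatorname{sign}(\alpha_k^\sigma)\,\alpha_k+\frac{\|p_k\|^2}{2|\alpha_k^\sigma|}.$$
It follows that $u_k\le\sigma_k\alpha_k+\|p_k\|^2/(4|\alpha_k^\sigma|)$. We have $u_0\ge\alpha_0$ and $w_0>0$, while $w_k<0$ for $k\ge1$. Hence
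$$F\ge\tilde g(h^\sigma)+\sum_{\text{switches }i}\partial_i\tilde g(h^\sigma)\,(u_i-h_i^\sigma)-\sum_{k=1}^K\frac{|w_k|}{4|\alpha_k^\sigma|}\|p_k\|^2 .$$

For $i$ in group $k$, the quantities on the right satisfy
$$\partial_i\tilde g(h^\sigma)=\frac{1-\sigma_k(2+\delta_k)}m+O(K\eta),\qquad \frac{|w_k|}{4|\alpha_k^\sigma|}=1+\frac{\delta_k}2+O(N\eta).$$
By (3) and Cauchy–Schwarz, $\|\bar{\mathbf d}_k\|^2\le2\Delta$ and
$$\|p_k-\bar{\mathbf d}_k\|\le\eta\sum_i\|\mathbf d_i\|=O(N\eta)\sqrt\Delta .$$
Substituting these estimates yields
$$F-\tilde g(h^\sigma)\ge\sum_{k=1}^K\Big[(1+\sigma_k\delta_k)\bar\Delta_k-\Big(1+\frac{\delta_k}2\Big)\|\bar{\mathbf d}_k\|^2\Big]-O(KN\eta)\,\Delta . \tag{4}$$

For (b), take $\sigma=\mathbf 1$. By (3), $\|\bar{\mathbf d}_k\|^2\le(1+\eta)\bar\Delta_k$. The right side of (4) is then at least $(\delta_1/2-O(KN\eta))\Delta\ge0$.

For (c), the given point has $\beta_k=0$ throughout the last hidden layer, so its value is $\tilde g(h^\sigma)$. At all sufficiently close feasible points, each group has spread at least $3\delta/4$, and $\bar\Delta_k\le\delta/20$. Lemma 3.2 and (3) give
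$$\|\bar{\mathbf d}_k\|^2=\bar\Delta_k^2+\|\bar v_k\|^2\le\Big(\frac\delta{20}+\frac{1+\eta}{1+3\delta/4}\Big)\bar\Delta_k .$$
Since $\delta\le1/4$, we have $1-\frac{1+\delta/2}{1+3\delta/4}\ge\delta/5$. The right side of (4) is therefore at least $(\delta/10-O(KN\eta))\Delta\ge0$. ∎

### A.3 Proof of Theorem 3.1: failure at linear rank

Use (2) with $K=1$, so that $\delta_1=\delta=4\gamma$. Give each switch the bias $-1$. Take $W_1=2I$ for $\ell_\infty$ attacks and $W_1=2\mathbf 1\mathbf e_1^T$ for $\ell_2$ attacks. In both cases, each switch has preactivation range $[-3,1]$.

After a perturbation of size $cn^{-4}$, the exact bounds are $L_i=0$ and $H_i=1+O(cn^{-3})$. Lemma 3.3 therefore applies when $c$ is small. Parts (a) and (b) give
$$\phi_{\rm sdp}\ge\tilde g(h^{\mathbf 1}),\qquad|\tilde g(h^{\mathbf 1})+\gamma|\le\gamma/250,\qquad|\tilde g(0)-\gamma|\le\gamma/250 .$$

Consider the attack $x=\mathbf 1$ for $\ell_\infty$, or $x=\mathbf e_1$ for $\ell_2$. Every switch outputs $H_i+O(cn^{-3})$, so the margin is $\tilde g(h^{\mathbf 1})+O(cn^{-3})$. This proves claim 1. If the norm is $\ell_\infty$ and $W_1$ is positive, then $x=\mathbf 1$ attains all the $H_i$ exactly. This proves claim 3.

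For claim 2, let $Q$ have rows $q_i^{(d)}$, where $1\le d=r-1<m$. Let $u$ be the forward pass at $x=0$, where every switch is strictly inactive. Set the input block of $V$ to $\tau W_1^{-1}Q$ and all other rows to zero.

Constraint (In) holds for small $\tau>0$. Constraints (Re) and (Bd) hold because the hidden neurons take their true values and have $v_i=0$. All $\alpha_i$ are nonzero. The switches have $\beta_i=\tau q_i^{(d)}$, so Lemma 3.3(c) applies with $\sigma=0$. ∎

### A.4 Proof of Proposition 3.4: random traps

Let $\Gamma$ be the $m\times d$ Gaussian matrix, and let $\xi\in\mathbb R^m$ be a standard Gaussian vector. For any nonempty closed subset $T$ of the unit sphere, the min-max inequality of Gordon (1985) gives
$$\mathbb E\min_{\|\psi\|=1}\max_{y\in T}\langle y,\Gamma\psi\rangle\ge\mathbb E\max_{y\in T}\langle y,\xi\rangle-\sqrt d .$$
Take $T$ to be the nonpositive unit vectors. The right side is at least $(\sqrt{1/2}-\sqrt{1/3}-o(1))\sqrt m$.

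The min-max and $\|\Gamma\|$ are both 1-Lipschitz in $\Gamma$, and $\mathbb E\|\Gamma\|\le\sqrt m+\sqrt d$. By Gaussian concentration, with probability $1-e^{-\Omega(m)}$,
$$\min_{\|\psi\|=1}\|(\Gamma\psi)_-\|\ge0.1\sqrt m,\qquad\|\Gamma\|\le2\sqrt m .$$
Since $\|W_1/2-I\|=O(n^{-3})$, the same estimates hold for $W_1\Gamma/2$ with constants $0.09$ and $3$. Its rows are almost surely nonzero and have spread at least $0.0009/m$. This exceeds $\delta$ for large $m$, so Lemma 3.3(c) applies. ∎

### A.5 Proof of Theorem 3.5: long staircase

**The network.** The first hidden layer has a neuron $y_0$ and four neurons $y_{i1},\dots,y_{i4}$ for each of the $N=Km$ switches. All have preactivation $x+2$. Switch $i$ has preactivation
$$y_0-2+M(y_{i1}+y_{i2}-y_{i3}-y_{i4}),$$
where $M$ is chosen below. On true inputs this equals $x$. The remaining layer and the output are given by (2).

Our open set consists of the sufficiently small perturbations in which all weights entering the last hidden layer are positive. For these networks, the switches output $0$ at $x=-1$ and $h^{\mathbf 1}$ at $x=1$. Lemma 3.3(b) then proves claim 1.

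By positivity, for any $h\in\prod_i[0,H_i]$, each neuron of the last hidden layer has an output between its true outputs at $x=-1$ and $x=1$. Such outputs respect every valid bound.

**Steering the switches.** Work with $m-1$ columns. We claim that any switch preactivations $a_i=(\alpha_i,\beta_i)$ with $\|a_i\|\le3$ can be produced by feasible values of the input and first hidden layer. These values depend continuously on $(a_i)$. If the $\beta_i$ use only the first $d\ge1$ columns, then so do these values.

Fix the input at $(u,v)=(0,\mathbf e_1/2)$. In the reference network, each neuron of the first hidden layer has preactivation $(2,\mathbf e_1/2)$. For any $v$ with $\|v-\mathbf e_1/4\|<1/4$, it satisfies (Re) with
$$u=\Phi(v):=1+\sqrt{1+\langle v,\mathbf e_1/2-v\rangle}.$$
Since $2<u<2.04$ and $\|v\|<1/2$, constraint (Bd) holds strictly for the bounds $[1,3]$. Set
$$v_0=v_{i3}=\tfrac14\mathbf e_1,\qquad v_{i4}=\tfrac18\mathbf e_1,\qquad v_{i1}=\tfrac14\mathbf e_1+\xi_i,\qquad v_{i2}=(\tfrac18+\lambda_i)\mathbf e_1 .$$

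This defines a smooth map $\mathcal A:(\lambda_i,\xi_i)_i\mapsto(a_i)_i$ with $\|\mathcal A(0)\|<\sqrt N$. Its derivative at zero is $MA$, where $A$ is block diagonal with blocks
$$(\lambda,\xi)\mapsto\big(\partial_1\Phi(\mathbf e_1/8)\,\lambda,\ \ \xi+\lambda\mathbf e_1\big).$$
Here we used $\nabla\Phi(\mathbf e_1/4)=0$. Since $\partial_1\Phi(\mathbf e_1/8)>0$, the smallest singular value $s$ of $A$ is positive.

Choose a closed ball $\mathcal B$ about zero, of radius $\varrho$ independent of $M$, on which the $v$'s are admissible and $\|D\mathcal A-MA\|\le Ms/4$. Then choose $M$ so that $Ms\varrho/2>4\sqrt N$.

For a perturbed network, use the same $v$'s and take the larger root of (Re) for each $u$. If the perturbation is small, feasibility persists, $\|\mathcal A(0)\|<\sqrt N$, and $\|D\mathcal A-MA\|\le Ms/2$ on $\mathcal B$. By the contraction mapping form of the inverse function theorem, $\mathcal A$ is injective on $\mathcal B$ and has a continuous inverse. Its image contains the ball of radius $Ms\varrho/2$ about $\mathcal A(0)$, which contains all the required targets.

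Finally, $\mathcal A$ commutes with a sign change of any column other than the first. By injectivity, if such a column vanishes in the target, it vanishes in the preimage. This proves the claim.

**The traps.** Let $\sigma$ be given by $\sum_k\sigma_k2^{k-1}=r-2$. Define $U_r$ as follows:

- A switch in group $k$ has $\alpha_i=H_i$ if $\sigma_k=1$, and $\alpha_i=-1$ otherwise.
- The $\beta_i$ of each group are the vectors $q_i^{(r-1)}$.
- The last two hidden layers have $u_i=(\alpha_i)_+$ and $v_i=0$.
- The earlier layers are supplied by the steering map.

By Lemma 3.3, $U_r$ is a local minimum with value within $\delta_1/1000$ of $\delta/4-(r-2)\delta_1/2$. These values strictly decrease in $r$. They exceed $\tilde g(h^{\mathbf 1})$ because $r-2<2^K-1$. This proves claim 2.

**The paths.** Let $z$ and $z'$ list the switch values $\alpha_i$ at $U_r$ and $U_{r+1}$. Some switch $j$ is on at $U_{r+1}$, and $\partial_j\tilde g<0$ there. Put $z''=z'-\epsilon\mathbf e_j$. For small $\epsilon>0$, we have $\tilde g(z''_+)<\tilde g(z_+)$, and $\tilde g((\cdot)_+)$ strictly decreases along the segment from $z''$ to $z'$.

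First, take the exact forward passes from $z$ and from $z''$ through the last two hidden layers. Mix them by (1), placing the one nonzero column in position $r$. Add $q_i^{(r-1)}$ to each switch's $\beta_i$. This addition is orthogonal to $v_i$, so (Re) still holds. As $\tau$ goes from $0$ to $1$, the objective decreases linearly.

Second, move the switch preactivations linearly from $(z''_i,\,q_i^{(r-1)},\,0)$ to $(z'_i,\,q_i^{(r)})$. Keep $u_i=(\alpha_i)_+$ and $v_i=0$ in the last two hidden layers. The objective again strictly decreases.

Both stages satisfy (Bd) and have $\|a_i\|\le3$. The steering map completes them to a continuous feasible path with $r$ columns and the required endpoints. ∎

## B Proof of the Results without Preactivation Bounds

Set $\beta_i=0$ for input neurons, and define
$$t_i(V)=\langle v_i,\beta_i-v_i\rangle\qquad(i=1,\dots,n).$$
The constraints of (BM-$r$) depend on $V$ only through $t(V)$, which is linear in $VV^T$.

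The Barvinok–Pataki theorem states that if $n$ linear equations have a positive semidefinite solution, then they have one of rank $d^\star$ with $d^\star(d^\star+1)/2\le n$. Hence the convex relaxation has an optimal solution $(u^\star,V^\star)$ in which $V^\star$ has $d^\star\le\sqrt{2n}$ columns.

### B.1 A constraint qualification for generic weights

**Lemma B.1 (Independent gradients).** *For almost every $W$, the following holds. Let $V$ have any number of columns, and suppose that its block on each layer is either zero or of rank greater than $2\sqrt n$. Let $\mathcal I=\{i:(v_i,\beta_i)\ne0\}$. Then the Jacobian of $(t_i)_{i\in\mathcal I}$ with respect to $(v_i)_{i\in\mathcal I}$ is surjective.*

*Proof.* We first specify the exceptional weights. For a set $P$ of neurons and $z\in\mathbb R^n$, write $Z=\operatorname{diag}(z)$ and define the principal submatrix
$$S_P(W,z)=(ZW+W^TZ-2Z)[P,P].$$
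The pairs $(W,z)$ for which $S_P$ has a given rank form a semialgebraic set, and hence a finite union of smooth manifolds. For each $P$, each rank and each such manifold, discard the critical values of the projection $(W,z)\mapsto W$. They have measure zero by Sard's theorem. Also discard every $W$ for which some minor of a layer's weight block vanishes.

Suppose that $z$, supported on $\mathcal I$, gives a linear dependence among the gradients:
$$z_i(\beta_i-2v_i)+\sum_jW_{ji}z_jv_j=0\qquad(i\in\mathcal I). \tag{5}$$
Let $P=\{i:v_i\ne0\}$ and $J=\{i\in P:z_i\ne0\}$. If $J$ is empty, then (5) reads $z_i\beta_i=0$ on $\mathcal I\setminus P$, so $z=0$. We assume that $J$ is nonempty and derive a contradiction.

Put $J_k=J\cap\mathcal N_k$. Let $A_k$ and $B_k$ be the spans of the $v_i$ over $\mathcal N_k$ and $J_k$, with $A_0=\{0\}$. We claim that
$$\dim A_{k-1}\cdot\dim B_k\le2n . \tag{6}$$

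Equation (5) gives $S_PV_P=0$, where $V_P$ consists of the rows in $P$. Since $W$ is a regular value, each variation $\dot W$ of the weights extends to the velocity $(\dot W,\dot z)$ of a smooth curve on which $S_P$ has constant rank. The kernel varies smoothly along this curve. Differentiating the kernel equation and multiplying by $V_P^T$ gives $V_P^T\dot S_PV_P=0$.

Choose $\dot W=\mathbf e_j\mathbf e_i^T$, with $j\in J_k$ and $i\in P\cap\mathcal N_{k-1}$. Then
$$z_j(v_iv_j^T+v_jv_i^T)=-V_P^TS_P(W,\dot z)V_P .$$
As $\dot z$ varies, the right side ranges over a space of dimension at most $n$. So the symmetrization of $A_{k-1}\otimes B_k$ has dimension at most $n$. The kernel of symmetrization consists of the skew tensors on $A_{k-1}\cap B_k$, and has dimension at most $\frac12\dim A_{k-1}\dim B_k$. This proves (6). In particular, $\dim B_k<\sqrt n$ whenever $A_{k-1}\ne\{0\}$.

Now let $k$ be the last layer that meets $J$. For $j\in J_k$, equation (5) gives $\beta_j=2v_j\ne0$. Thus $A_{k-1}\neq\{0\}$ and $\dim B_k<\sqrt n$.

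We also have $\dim B_{k-1}<\sqrt n$. If $A_{k-2}\ne\{0\}$, this follows from (6). Otherwise $\beta_i=0$ on layer $k-1$, and (5) gives $B_{k-1}\subseteq B_k$.

Let $Q=(P\setminus J)\cap\mathcal N_{k-1}$. For $i\in Q$, equation (5) reads $\sum_{j\in J_k}W_{ji}z_jv_j=0$. If $Q$ is nonempty, the rows of $W[J_k,Q]$ are therefore dependent. This matrix has full rank, so its columns are independent. We can then solve
$$\sum_{i\in Q}W_{ji}v_i=2v_j-\sum_{i\in J_{k-1}}W_{ji}v_i\qquad(j\in J_k)$$
to see that $v_i\in B_{k-1}+B_k$ for all $i\in Q$. Hence $A_{k-1}\subseteq B_{k-1}+B_k$, which is also clear if $Q$ is empty. So $0<\dim A_{k-1}<2\sqrt n$, contrary to the hypothesis. ∎

### B.2 Proof of Theorem 4.1: generic weights suffice

Let $W$ satisfy Lemma B.1, and let $(u,V)$ be feasible with value above $\phi_{\rm sdp}$. We construct feasible points of lower value that converge to it. Put $D=\lfloor2\sqrt n\rfloor$.

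Start with the subspace $E=\{0\}$ of $\mathbb R^d$. Whenever the rows of some layer have rank between $1$ and $D$ modulo $E$, add their span to $E$. Each layer is added at most once. At the end, $\dim E\le\ell D$, and every layer has rank either $0$ or greater than $D$ modulo $E$.

Since $d\ge\ell D+(D+1)+(d^\star+1)$, we can choose
$$\Gamma\in\mathbb R^{d\times(D+1)},\qquad\Psi\in\mathbb R^{d\times(d^\star+1)}$$
whose columns together are orthonormal and orthogonal to $E$. Choose $\Gamma$ generically, and set $G=V\Gamma$. Then each layer of $G$ has rank $0$ or $D+1$. The index set of Lemma B.1 for $G$ is
$$\mathcal I=\{i:\ v_i\notin E\ \text{ or }\ \beta_i\notin E\}.$$

For small $\tau>0$, define
$$u_\tau=(1-\tau)u+\tau u^\star,\qquad\Xi_\tau=\big[\sqrt\tau\,V^\star,\ \sqrt{\tau(1-\tau)}\,(u^\star-u)\big],$$
and let $T_\tau=(1-\tau)t(V)+t(\Xi_\tau)$. By (1), any matrix with $t$-value $T_\tau$ is feasible together with $u_\tau$. It remains to find such matrices with $d$ columns that converge to $V$.

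The matrix $V_\tau=\sqrt{1-\tau}\,V+\Xi_\tau\Psi^T$ converges to $V$. For $i\notin\mathcal I$, both $v_i$ and $\beta_i$ are orthogonal to $\Psi$, so $t_i(V_\tau)=(T_\tau)_i$. Consequently, the vector
$$T_\tau-t(V_\tau)+(1-\tau)t(G)$$
vanishes outside $\mathcal I$ and converges to $t(G)$. By Lemma B.1 and the submersion theorem, it equals $t(G_\tau)$ for some $G_\tau\to G$ whose rows outside $\mathcal I$ are zero. Set
$$\tilde V_\tau=V_\tau(I-\Gamma\Gamma^T)+G_\tau\Gamma^T .$$

The map $t$ is additive over orthogonal blocks of columns, and $V_\tau\Gamma=\sqrt{1-\tau}\,G$. Hence $t(\tilde V_\tau)=T_\tau$. The points $(u_\tau,\tilde V_\tau)$ are feasible, have lower value, and converge to $(u,V)$. ∎

### B.3 Proof of Theorem 4.2: rank-one trap

The converse follows from (1), since mixing $(u,0)$ with $(u^\star,V^\star)$ uses only $d^\star+1$ columns.

**A frame that needs full rank.** Identify $\mathbb R^p$ with $\mathbf 1^\perp\subset\mathbb R^{p+1}$, and put $N=p(p+1)/2$. Let $\omega_1,\dots,\omega_N$ be the unit vectors $(\mathbf e_a-\mathbf e_b)/\sqrt2$ with $b-a\in\{1,\dots,p/2\}$ modulo $p+1$. They satisfy
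$$\sum_i\omega_i=0,\qquad\frac1N\sum_i\omega_i\omega_i^T=\frac Ip,$$
and the $\omega_i\omega_i^T$ form a basis of the symmetric $p\times p$ matrices. For $Y\in\mathbb R^{p\times d}$, Cauchy–Schwarz gives
$$\mu(Y):=\frac{\sqrt p}N\sum_i\|Y^T\omega_i\|\le\|Y\|_F .$$
Equality holds exactly when $YY^T$ is a multiple of $I$. By compactness, there is $\theta\in(0,1)$ such that $\mu(Y)^2\le\theta\|Y\|_F^2$ whenever $d<p$. Fix $1<\kappa<1/\theta$.

**The network.** The first hidden layer computes $y_0=(x_1+2)_+$ and $y_i=(\omega_i^Tx+2)_+$. The second computes
$$y_A=(y_0+1)_+,\qquad y_B=\Big(\frac{2\sqrt p}N\sum_{i=1}^N(y_i-2)-1\Big)_+ ,$$
and the margin is $y_A-2\kappa y_B$. Perturb all parameters by at most a small $\eta>0$. Implied constants may now depend on $p$.

On the unit ball, $B$ is strictly inactive and every other hidden neuron is strictly active. So $f$ is affine there, with $\|\nabla f\|=1+O(\eta)$ and minimizer $x^\star=-\nabla f/\|\nabla f\|$.

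Consider a feasible point sufficiently near the forward pass at $x^\star$ with $V=0$, and let $(x,Y)$ be its input block. Constraint (In) gives
$$f(x)-\phi\ge\tfrac12\|\nabla f\|\big(\|x-x^\star\|^2+\|Y\|_F^2\big). \tag{7}$$
The excesses $e_i=u_i-(\alpha_i)_+\ge0$ satisfy $e_i(e_i+|\alpha_i|)=t_i(V)\le\|\beta_i\|^2/4$. Since no $\alpha_i$ has changed sign,
$$F=f(x)+(1+O(\eta))e_0+(1+O(\eta))e_A-(2\kappa+O(\eta))e_B+\sum_{i=1}^NO(\eta)e_i . \tag{8}$$
The last sum is $O(\eta)\|Y\|_F^2$.

**Local optimality for $r\le p$.** By (Re), $\|v_i-\beta_i/2\|\le\|\beta_i\|/2$. Together with $\sum\omega_i=0$, this gives $\|\beta_B\|\le\mu(Y)+O(\eta)\|Y\|_F$. Also $\alpha_B=-1+O(\eta)$. Since $d<p$, we obtain $e_B\le\frac14(\theta+O(\eta))\|Y\|_F^2$. Then (7) and (8) give
$$F-\phi\ge\tfrac13\|x-x^\star\|^2+\tfrac12\big(1-\kappa\theta-O(\eta)\big)\|Y\|_F^2 .$$
For small $\eta$, this is positive unless $x=x^\star$ and $Y=0$. In that case (Re) forces the exact forward pass. So the optimal attack is a strict local minimum.

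**Improvement at $r=p+1$.** Take $Y=\tau I/\sqrt p$ and $x=\sqrt{1-\tau^2}\,x^\star$. Set
$$v_0=v_A=0,\qquad v_i=\tfrac12\big(\beta_i+\|\beta_i\|\mathbf e_1\big)\quad(1\le i\le N),\qquad v_B=\tfrac12\beta_B ,$$
and determine $u$ from (Re). Every excess except $e_B$ vanishes, and $\|\beta_B\|=(1+O(\eta))\tau$. By (8),
$$F-\phi=\tfrac12\big(1-\kappa+O(\eta)\big)\tau^2+o(\tau^2),$$
which is negative for small $\eta$ and $\tau$. Hence $\phi_{\rm sdp}<\phi$, and the local minimum is spurious. ∎
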